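# A Tight Discount Condition for Online Newton Policy Evaluation with Dynamic UBSR Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods are used to accelerate policy evaluation in risk-aware reinforcement learning. For a dynamic utility-based shortfall risk (UBSR) measure whose loss has slope ratio $\kappa$, Wang and Delage (2026) proved that UBSR-TD converges when the discount factor satisfies $\gamma<1/\kappa$. They also proposed UBSR-Newton, left its convergence open, and asked whether the discount restriction can be relaxed. We show that, for UBSR-Newton, this restriction is correct up to an absolute constant. The algorithm converges almost surely from every initial point when $\gamma\le1/\kappa$. For large $\kappa$ and $\gamma=C/\kappa$, there is a smooth loss for which it diverges with positive probability, although all costs are zero. For the expectile, with three features and $\gamma=C\kappa^{-5/6}$, it can circle the solution forever with probability close to one. UBSR-TD converges on both examples.

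## 1 Introduction

Policy evaluation is a basic step of reinforcement learning (RL). On large state spaces it is usually carried out by temporal-difference (TD) learning with linear features, which converges for every discount factor (Tsitsiklis and Van Roy, 1997). Since TD learning is sensitive to its step size, it is natural to replace the step size by an estimated inverse Jacobian, as in the stochastic Newton–Raphson method of Ruppert (1985).

Under a dynamic risk measure (Ruszczyński, 2010), the equation to be solved becomes nonlinear. For utility-based shortfall risk (UBSR), it is obtained by passing the TD error through a loss function (Shen et al., 2014). Wang and Delage (2026) combine this idea with linear features. When the slopes of the loss lie in $[\epsilon_1,L_1]$, they prove that UBSR-TD converges if $\gamma<1/\kappa$, where $\kappa=L_1/\epsilon_1$. They also introduce UBSR-Newton, which needs far fewer iterations in their experiments. Its analysis and the relaxation of the discount restriction are among their open problems.

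Existing results do not settle either question for this algorithm. The closest work is that of Liu et al. (2025), who introduced the recursion for a smoothed Huber loss. Their guarantees hold with high probability after a long warm-up from a point near the solution. Global results for stochastic Newton methods use a convex objective (Boyer and Godichon-Baggioni, 2023; Dvurechensky et al., 2026) or estimate the Jacobian on a faster time scale (Chen et al., 2020). UBSR-Newton has neither feature. On the negative side, undamped Newton steps can cycle on piecewise linear equations (Ben Gharbia and Gilbert, 2012), and an unregularized stochastic Newton method can fail to converge in quadratic mean (Godichon-Baggioni and Tarrago, 2023). In our examples, by contrast, the relative increments tend to zero and the estimated Jacobians stay uniformly invertible.

Our contributions are the following.

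- We prove that UBSR-Newton converges almost surely whenever $\gamma\le1/\kappa$ (Theorem 1). No good initialization, projection, convexity or smoothness is needed.
- We prove that this condition can be improved by at most a constant factor, even for smooth losses and an exactly representable value function (Theorem 2). UBSR-TD converges up to $\gamma=\kappa^{-1/2}$, so the Newton variant has a polynomially smaller range of safe discount factors.
- We show that a polynomial separation also holds for the expectile, in dimension three, for an open set of initial points and all long warm-ups (Theorem 3).

Section 2 gives the setting. Section 3 describes the algorithm and its continuous-time approximation. Section 4 presents the convergence theorem, Section 5 the two counterexamples, and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

*Notations:* We write $|\cdot|$ for the Euclidean norm and its operator norm, $y^+=\max(y,0)$, and $f_a$ for the standard basis vectors. Constants $C,c>0$ may change from line to line.

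### 2.1 Risk-aware MDPs

Fix a policy in a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. Let $P$ and $c(\cdot)$ be the induced kernel and cost. For a loss $\ell$, the UBSR of a random variable $Y$ is the root $\mathrm{SR}(Y)$ of $m\mapsto\mathbb E[\ell(Y-m)]$. The value function solves
$$V(s)=\mathrm{SR}\big(c(s)+\gamma V(X')\big),\qquad X'\sim P(\cdot|s),$$
and is approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$. Two assumptions hold throughout.

**Assumption 1.** The chain is irreducible and aperiodic, with stationary distribution $q$. The feature matrix $\Phi$ has full column rank.

**Assumption 2.** We have $\ell(0)=0$ and $1\le\frac{\ell(y)-\ell(y')}{y-y'}\le\kappa$ for all $y\ne y'$.

Rescaling $\ell$ changes neither the risk measure nor UBSR-Newton, so setting the lower slope to one loses no generality.

**Example 1 (Expectile).** The loss $\ell(y)=y+(\kappa-1)y^+$ gives the expectile at level $\kappa/(1+\kappa)$.

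### 2.2 Policy Evaluation with Function Approximation

Let $\mathcal E$ be the set of transitions $e=(s,s')$ with $\pi_e:=q(s)P(s'|s)>0$. Put $\phi_e=\phi(s)$ and $\psi_e=\phi(s)-\gamma\phi(s')$. The TD error is $\delta_e(\theta)=c(s)-\psi_e^\top\theta$. For $a\in[1,\kappa]^{\mathcal E}$, define
$$g(\theta)=-\sum_e\pi_e\phi_e\,\ell(\delta_e(\theta)),\qquad A(a)=\sum_e\pi_ea_e\phi_e\psi_e^\top .$$
The goal is to solve $g(\theta^*)=0$ from the transitions $e_1,e_2,\dots$ of one trajectory. UBSR-TD uses the update $\theta_n=\theta_{n-1}+\eta_n\phi_{e_n}\ell(\delta_{e_n}(\theta_{n-1}))$, with $\eta_n=b_1(n+b_2)^{-b_3}$, $b_1,b_2>0$ and $b_3\in(1/2,1]$.

The following elementary estimate is our benchmark. It parallels the square-root condition of Köse and Ruszczyński (2021).

**Lemma 1.** Let $\gamma<\kappa^{-1/2}$. Then $b^\top A(a)b\ge(1-\gamma\sqrt\kappa)\sum_sq(s)(\phi(s)^\top b)^2$ for all $b\in\mathbb R^d$ and $a\in[1,\kappa]^{\mathcal E}$, and $g$ has a unique root $\theta^*$. If also $\lim_{r\to\infty}\ell(ry)/r$ exists for every $y$, then UBSR-TD converges to $\theta^*$ almost surely.

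## 3 UBSR-Newton Algorithm

Given an initial point $\theta_0$ and a warm-up length $n_0$, the algorithm sets $\theta_n=\theta_0$ for $n\le n_0$, and afterwards
$$\theta_n=\bar\theta_n-A_n^{-1}G_n,\tag{1}$$
where
$$\bar\theta_n=\frac1n\sum_{i=1}^n\theta_{i-1},\qquad G_n=-\frac1n\sum_{i=1}^n\phi_{e_i}\ell(\delta_{e_i}(\theta_{i-1})),\qquad A_n=\frac1n\sum_{i=1}^n\xi_i\phi_{e_i}\psi_{e_i}^\top .$$
The *weights* are $\xi_i=\ell'(\delta_{e_i}(\theta_{i-1}))$, with any value in $[1,\kappa]$ where $\ell$ is not differentiable. This is the recursion in Section 5.2 of Wang and Delage (2026), with $A_n=-\hat H_n$ and $G_n=-L_n$. If $A_n$ is singular, we keep the previous iterate. This convention plays no role in the counterexamples.

We also consider (1) with arbitrary weights in $[1,\kappa]$, and we study it path by path. Call the data *$(\eta,n_1)$-regular* if
$$\big|n^{-1}\#\{i\le n:e_i=e\}-\pi_e\big|\le\eta\qquad\text{for all }e\in\mathcal E,\ n\ge n_1 .$$
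By the ergodic theorem, almost surely, for every $\eta>0$ this holds for all large $n_1$.

The natural clock is $t_n=\log(n/n_1)$. Let $\theta(t)$, $t\ge0$, interpolate the points $(t_n,\theta_n)$ linearly, and put
$$\rho(t)=1+\max\Big\{\max_{i\le n_1}|\theta_i|,\ \sup_{0\le t'\le t}|\theta(t')|\Big\}.$$
The three averages then correspond to
$$\dot x=\theta-x,\qquad\dot G=g(\theta)-G,\qquad\dot a=\xi-a.\tag{2}$$
We start from $x(0)=\bar\theta_{n_1}$ and $G(0)=G_{n_1}$, and let $a_e(0)$ be the mean weight used on $e$ up to step $n_1$.

**Lemma 2.** Let $\gamma<\kappa^{-1/2}$ and $\varepsilon>0$. There is $\eta>0$, independent of the loss and the weights, with the following property. If the data are $(\eta,n_1)$-regular with $n_1>\max(n_0,1/\eta)$, then $A_n$ is invertible for $n\ge n_1$, and there is a piecewise constant $\xi(t)\in[1,\kappa]^{\mathcal E}$ such that:

1. The solution of (2) satisfies $|\theta-x+A(a)^{-1}G|\le\varepsilon\rho(t)$ for all $t\ge0$.
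2. Each $\xi_e(t)$ is a mean of weights $\xi_i$ with $i>n_1$, $e_i=e$, $|t_i-t|\le\varepsilon$ and $|\theta_{i-1}-\theta(t)|+|\bar\theta_{i-1}-x(t)|\le\varepsilon\rho(t)$.

If $n_1=n_0+1$, the same holds with $G(0)=g(\theta_0)$.

## 4 Convergence for the UBSR-Newton Algorithm

The matrix $A(a)$ averages Jacobians from the whole past and may be far from the current Jacobian. Moreover, $g$ is not a gradient. The next lemma shows that neither fact matters when $\gamma\le1/\kappa$.

**Lemma 3.** Let $\gamma\le1/\kappa$. There are $C,c>0$, depending only on the instance, such that every solution of (2) with $a(0),\xi(t)\in[1,\kappa]^{\mathcal E}$ satisfies
$$|\theta(t)-\theta^*|\le Ce^{-ct}\big(|x(0)-\theta^*|+|G(0)|\big)+C\sup_{[0,t]}|\theta-x+A(a)^{-1}G| .$$

**Theorem 1.** If $\gamma\le1/\kappa$, then UBSR-Newton converges to $\theta^*$ almost surely, for every $\theta_0$ and $n_0$. The same holds for (1) with arbitrary weights in $[1,\kappa]$.

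The proof rewrites (2) as a damped oscillator with time-varying mass, whose force is evaluated at the look-ahead point $x+\dot x$. Related energies appear in the study of Nesterov's method (Muehlebach and Jordan, 2019) and of Adam (Barakat and Bianchi, 2021), where the force is a gradient. To absorb the non-gradient part, we add sector and Popov multipliers in the manner of Megretski and Rantzer (1997).

## 5 Counterexamples

### 5.1 Tightness of the Discount Condition

**Theorem 2.** There is an absolute constant $C$ with the following property. Whenever $C/\kappa\le\gamma<\kappa^{-1/2}$, there are a $C^\infty$ loss, a chain with zero costs, features, an initial point and a warm-up length such that:

1. Assumptions 1 and 2 hold, $V=0$ and $\theta^*=0$.
2. UBSR-TD converges to $\theta^*$ almost surely.
3. With positive probability, the UBSR-Newton iterates satisfy $|\theta_n|\ge cn^\lambda$ for all $n$, for some $c,\lambda>0$.

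Let $\gamma_N(\kappa)$ be the largest number such that UBSR-Newton converges almost surely on every instance with a differentiable loss and $\gamma<\gamma_N(\kappa)$. Theorems 1 and 2 determine its order.

**Corollary 1.** There is an absolute constant $C$ such that $1/\kappa\le\gamma_N(\kappa)\le C/\kappa$ for all $\kappa\ge1$.

The discount factor lets $g$ have a rotational part of relative size $\gamma\sqrt\kappa$. Suitable weights confine the iterate to a closed track, along which it loses only a fraction of order $\kappa^{-1/2}$ of its energy per lap. The rotation compensates for this loss once $\gamma$ is of order $1/\kappa$. We first design these weights and then interpolate a loss that produces them. Fitting the function to prescribed iterates is a familiar device in optimization; see, for example, Mascarenhas (2004).

**Remark 1.** The loss in Theorem 2 is fitted to the initial point and the warm-up data, and the dimension grows with $\kappa$. The loss is not convex or concave on each half-line, an additional assumption that Wang and Delage make for UBSR-TD. The next example has none of these limitations.

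### 5.2 Cycling for the Expectile

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\ell$ be the expectile loss and $C\kappa^{-5/6}\le\gamma<\kappa^{-1/2}$. There is an instance with $d=3$ and $\theta^*=0$ such that:

1. UBSR-TD converges to $\theta^*$ almost surely.
2. For each $\theta_0$ in a nonempty open set, with probability tending to one as $n_0\to\infty$, the UBSR-Newton iterates satisfy $1/2\le|\theta_n|\le3/2$ for all $n$ and wind around the third axis infinitely often.

In this example, the kinks of $g$ form the walls of a polytope around $\theta^*$. After the iterate stops pressing on a wall, the curvature recorded in $A_n$ keeps it attached to that wall for some time. Meanwhile it presses on the next two walls and records their curvature. Each wall is therefore pressed for two stages and has to hold for only one, and the iterate never reaches the interior.

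**Remark 2.** The failure is not caused by non-differentiability. For a fixed initial point, the proof applies to any loss satisfying Assumption 2 whose derivative agrees with that of the expectile outside a sufficiently small interval around zero. The root $\theta^*$ is then close to zero.

## 6 Conclusions

The condition $\gamma\le\epsilon_1/L_1$ guarantees global almost sure convergence of UBSR-Newton. It is optimal up to a constant over losses with slopes in $[\epsilon_1,L_1]$, whereas for UBSR-TD it is conservative by a polynomial factor.

Two questions remain. For the expectile alone, our results place the threshold between $\kappa^{-1}$ and $C\kappa^{-5/6}$, and we do not know the exact exponent. Also, the constants in our examples are large, so they do not locate the threshold at moderate risk levels.

## References

- Barakat, A. and Bianchi, P. (2021). Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*
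- Ben Gharbia, I. and Gilbert, J. C. (2012). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.*
- Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I. and Meyn, S. (2025). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *Ann. Appl. Probab.*
- Boyer, C. and Godichon-Baggioni, A. (2023). On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. *Comput. Optim. Appl.*
- Chen, S., Devraj, A., Lu, F., Bušić, A. and Meyn, S. (2020). Zap Q-learning with nonlinear function approximation. *NeurIPS*.
- Dvurechensky, P., Geiersbach, C., Hintermüller, M. and Sauer, F. (2026). A globally convergent stochastic semismooth Newton method for strongly convex problems in Hilbert spaces. arXiv:2611.08061.
- Godichon-Baggioni, A. and Tarrago, P. (2023). Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370.
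- Köse, Ü. and Ruszczyński, A. (2021). Risk-averse learning by temporal difference methods with Markov risk measures. *JMLR*.
- Liu, W., Tu, J., Chen, X. and Zhang, Y. (2025). Online estimation and inference for robust policy evaluation in reinforcement learning. *Ann. Statist.* arXiv:2310.02581.
- Mascarenhas, W. F. (2004). The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.*
- Megretski, A. and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*.
- Muehlebach, M. and Jordan, M. I. (2019). A dynamical systems perspective on Nesterov acceleration. *ICML*.
- Ruppert, D. (1985). A Newton–Raphson version of the multivariate Robbins–Monro procedure. *Ann. Statist.*
- Ruszczyński, A. (2010). Risk-averse dynamic programming for Markov decision processes. *Math. Program.*
- Shen, Y., Tobia, M. J., Sommer, T. and Obermayer, K. (2014). Risk-sensitive reinforcement learning. *Neural Comput.*
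- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*.
- Wang, W. and Delage, E. (2026). Online policy evaluation for MDPs with dynamic UBSR measures. arXiv:2607.23030.

# Appendices

## A Omitted Proofs in Sections 2–4

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. For $b\in\mathbb R^d$ and $e=(s,s')$, put $b_0(e)=\phi(s)^\top b$ and $b_1(e)=\phi(s')^\top b$. Stationarity gives $\|b_0\|=\|b_1\|$.

**Proof of Lemma 1.** Let $Q=\langle b_0,ab_0\rangle\ge\|b_0\|^2$. By Cauchy–Schwarz, $\langle b_0,ab_1\rangle\le\sqrt{Q\kappa}\,\|b_1\|\le\sqrt\kappa\,Q$. This proves the inequality. Since $g(\theta)-g(\theta')=A(a)(\theta-\theta')$, with $a$ the vector of secant slopes, $g$ is Lipschitz and strongly monotone. Hence it has a unique root.

We use Theorem 1 of Borkar et al. (2025), as stated in Appendix B of Wang and Delage (2026). For our step sizes, a finite ergodic driving chain and a Lipschitz update, it gives almost sure convergence provided that $g_\infty(\theta)=\lim_{r\to\infty}g(r\theta)/r$ exists and both $\dot\theta=-g(\theta)$ and $\dot\theta=-g_\infty(\theta)$ are globally asymptotically stable. The limit exists by hypothesis, and both fields are strongly monotone. ∎

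**Proof of Lemma 2.** Let $a^n_e$ be the mean weight used on $e$ up to step $n$. For $n\ge n_1$ we have $A_n=A(a^n)+O(\eta)$, so Lemma 1 gives $|A_n^{-1}|=O(1)$ for small $\eta$. Put $m_n=1+\max_{i\le n}|\theta_i|$. Then $|G_n|=O(m_n)$. One step changes $A_n$ by $O(1/n)$, and changes $\bar\theta_n$ and $G_n$ by $O(m_n/n)$. Thus $|\theta_{n+1}-\theta_n|=O(m_n/n)$.

Set $h=\sqrt\eta$ and split the steps after $n_1$ into blocks $(N,N']$ with $N'=\lceil(1+h)N\rceil$. Within a block, $\theta_n$, $\bar\theta_n$ and $G_n$ vary by $O(hm_N)$, and $A_n$ varies by $O(h)$. Each $e$ occurs $(N'-N)(\pi_e+O(h))$ times. On $[t_N,t_{N'})$, let $\xi_e(t)$ be the mean weight of these occurrences.

Over the block, the increments of $n\bar\theta_n$ and $nG_n$ differ from those of $n_1e^tx$ and $n_1e^tG$ by $O(h(N'-N)m_N)$. The increment of $nA_n$ differs from that of $n_1e^tA(a)$ by $O(h(N'-N))$. Summing over blocks gives, for $t_n$ and $t$ in the same block,
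$$|\bar\theta_n-x(t)|+|G_n-G(t)|=O(h\rho(t)),\qquad|A_n-A(a(t))|=O(h).$$
Both claims follow for small $h$. If $n_1=n_0+1$, then $G_{n_1}=g(\theta_0)+O(\eta\rho(0))$, which gives the last statement. ∎

**Proof of Lemma 3.** Measure $x$ and $\theta$ from $\theta^*$. Put $v=-A(a)^{-1}G$, $y=x+v$ and $r=\theta-y$, and define $w$ by
$$A(a)w+A(\xi)v+g(\theta^*+y)=0.\tag{3}$$
Differentiating $A(a)v=-G$ gives $\dot v=w+O(|r|)$, and we have $\dot x=v+r$.

Identify $b\in\mathbb R^d$ with $b_0-\gamma b_1\in L^2(\pi)$. This map is injective; call its range $U$. Put $k=\kappa-1$, $\alpha=a-1$, $\beta=\xi-1$ and
$$\sigma_e(s)=\ell(\delta_e(\theta^*))-\ell(\delta_e(\theta^*)-s)-s,\qquad\Psi(y)=\sum_e\pi_e\int_0^{y_e}\sigma_e(s)\,ds .$$
Each $\sigma_e$ is nondecreasing, is $k$-Lipschitz and vanishes at zero. In particular $\Psi\ge0$. Define
$$u=w+v+y,\qquad z=\alpha w+\beta v+\sigma(y),\qquad D=\langle w,\alpha w\rangle+\langle v,\beta v\rangle+\langle y,\sigma(y)\rangle .$$
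Then $\|z\|^2\le3kD$, and (3) says that $u+z$ is orthogonal to every $b_0$.

*The non-gradient part.* The point $b_0-\gamma b_1$ is at distance $\gamma\|b_0\|$ from $b_0$, so the sine of the angle between them is at most $\gamma$. Hence the orthogonal projection $\Pi$ onto $U$ satisfies $\|\Pi(u+z)\|\le\gamma\|u+z\|$. Since $u\in U$,
$$\|\Pi(u+z)\|^2\le\frac{\gamma^2}{1-\gamma^2}\|(I-\Pi)z\|^2\le\frac{3D}{k+2}.$$
The last step uses $\gamma\le1/(k+1)$ if $k>0$, and $z=0$ if $k=0$. With $p=\frac3{4(k+2)}\le\frac38$, we obtain
$$\langle u+kv,u+z\rangle\le D+p\|u+kv\|^2.\tag{4}$$

*The Lyapunov function.* Let a prime denote differentiation along $x'=v$, $v'=w$, $\alpha'=\beta-\alpha$. Direct expansion gives
$$\begin{aligned}
\langle u,z\rangle&=D+\langle w,\beta v\rangle+\langle x,\alpha v\rangle+\big[\langle y,\alpha v\rangle+\Psi(y)\big]',\\
\langle v,z\rangle&\ge\tfrac12\langle v,(\alpha+\beta)v\rangle+\big[\tfrac12\langle v,\alpha v\rangle+\Psi(x)\big]',\\
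\|u\|^2&=\|w\|^2+2\|v\|^2+\|x\|^2+\big[\|x\|^2+\|v\|^2+\|y\|^2\big]',\\
\langle u,v\rangle&=2\|v\|^2+\tfrac12\big[\|x\|^2+\|v\|^2\big]'.
\end{aligned}$$
The second line uses $\langle v,\sigma(x+v)-\sigma(x)\rangle\ge0$. Define
$$\begin{aligned}W={}&(1-p)\big(\|x\|^2+\|v\|^2+\|y\|^2\big)+\tfrac k2(1-2p)\big(\|x\|^2+\|v\|^2\big)\\&+\langle y,\alpha v\rangle+\tfrac k2\langle v,\alpha v\rangle+\Psi(y)+k\Psi(x).\end{aligned}$$
For every $h\in L^2(\pi)$ we have $\langle h,\alpha v\rangle+\frac k2\langle v,\alpha v\rangle\ge-\frac12\|h\|^2$, and likewise with $\beta$. Taking $h=y$ shows that $W$ is bounded above and below by positive multiples of $\|x\|^2+\|v\|^2$. Substituting the four relations into (4), and taking $h=x$ and $h=w$, gives
$$W'\le-\big(\tfrac12-p\big)\big(\|w\|^2+\|x\|^2\big)-\big[2(1-p)+2k-pk(k+4)\big]\|v\|^2 .$$
Since $p(k+4)\le3/2$, it follows that $W'\le-\frac18(\|x\|^2+\|v\|^2)$.

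The gradient of $W$ in $(x,v)$ is $O(|x|+|v|)$. Along the actual solution we therefore have $\dot W\le-cW+C|r|^2$. Gronwall's inequality and $\theta=x+v+r$ finish the proof. ∎

**Proof of Theorem 1.** Fix data that, for every $\eta$, are regular for all large $n_1$. For each $\varepsilon>0$, Lemmas 2 and 3 give
$$|\theta(t)-\theta^*|\le C'e^{-ct}+C\varepsilon\rho(t),$$
where $C'<\infty$ and $C$ does not depend on $\varepsilon$. Taking $C\varepsilon\le1/2$ shows that $\sup_n|\theta_n|<\infty$. Then $\limsup_n|\theta_n-\theta^*|\le C\varepsilon(1+\sup_n|\theta_n|)$ for every $\varepsilon$. ∎

## B Omitted Proofs in Section 5

Both chains have a base state $o$, with zero feature and zero cost. Finitely many disjoint deterministic *paths*, of one or two states each, lead from $o$ back to $o$. At $o$ the chain stays with probability $1/2$. Otherwise it enters a path with probability proportional to a prescribed *mass*. Such a chain is irreducible and aperiodic.

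Transitions out of $o$ contribute nothing to $g$ or $A$, and we call them *null*. For every other transition, $\pi_e$ is proportional to the mass of its path. Only $A^{-1}G$ matters, so we compute $g$ and $A$ with masses in place of $\pi_e$.

### B.1 Proof of Theorem 2

The hypothesis forces $\kappa>C^2$, so $\kappa$ may be assumed large. We begin with a planar building block. For large $m$, choose a smooth function $s$ with $s(t+2m)=-s(t)$, $|\dot s|\le1/3$ and
$$\min\{\log m,\ t/4,\ (2m-t)/4\}\le s(t)\le\log m\qquad(0\le t\le2m).$$
Put $s_1(t)=s(t)$ and $s_2(t)=s(t-m)$. Let $J$ be the counterclockwise quarter turn, and for $\omega\ge1$ set
$$D=\mathrm{diag}(2m\cosh s_a)_{a=1,2},\qquad\Gamma=(\tanh s_a)_{a=1,2},\qquad M_0=I-\frac\omega mJ .$$

**Lemma 4.** For $m\ge m_0(\omega)$, the equation
$$M_0(x+\dot x)+D(\dot x-\Gamma)=0\tag{5}$$
has an exponentially stable $4m$-periodic solution. Along it, $|x|_\infty\le m+O(1)$ and $\dot x=O(1)$, and $F:=\Gamma^\top D\dot x-\mathrm{tr}\,D$ has time average $\bar F=\omega+O(1)$. The implied constants are absolute.

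*Proof.* Take $m\ge\omega$. Integrals without limits are over one period. The choice of $s$ gives
$$|D^{-1}|\le\frac1{2m},\qquad\int|D^{-1}|=O(1/m),\qquad\int\big|\Gamma-(\mathrm{sgn}\,s_a)_a\big|=O(1).$$
Also $\int D^{-1}=\zeta I$ with $\zeta\ge1/m$. Equation (5) reads $\dot x=\Gamma-Q(x+\Gamma)$, where
$$Q=(M_0+D)^{-1}M_0=D^{-1}+O(\omega|D^{-1}|/m).$$
The period map of the homogeneous equation is $(1-\zeta)I+O(\omega/m^2)$, a contraction for large $m$. So there is a unique periodic solution, and it is exponentially stable.

We have $D(t+m)=JD(t)J^{-1}$ and $\Gamma(t+m)=J\Gamma(t)$. Uniqueness gives $x(t+m)=Jx(t)$, that is, $(J-I)x(t)=\int_t^{t+m}\dot x$. Hence $\sup|x|\le O(m)+O(1/m)\sup|x|$. It follows that $x=O(m)$, $\dot x=O(1)$ and $\int|\dot x-\Gamma|=O(1)$.

By the same identity, $x$ stays within $O(1)$ of the path with velocity $(\mathrm{sgn}\,s_a)_a$ through $(-m,0),(0,-m),(m,0),(0,m)$. Therefore $\int\dot x^\top Jx=4m^2+O(m)$. Finally, (5) and $\mathrm{tr}\,D-\Gamma^\top D\Gamma=4m^2\,\mathrm{tr}\,D^{-1}$ give
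$$F=-\dot x^\top M_0(x+\dot x)-|D^{-1/2}M_0(x+\dot x)|^2-4m^2\,\mathrm{tr}\,D^{-1}.$$
Thus $\int F=\frac\omega m\int\dot x^\top Jx+O(m)=4\omega m+O(m)$. ∎

**Step 1: a periodic Newton flow.** Fix an absolute $\omega$ such that $\bar F\ge21$. Use coordinates $0,\dots,2N$. Coordinates $1,\dots,2N$ form $N$ planar blocks, the $p$-th having its schedule shifted in time by $4mp/N$. Write $s_a$ for the schedule of coordinate $a$, and let $M=\mathrm{diag}(20N,M_0,\dots,M_0)$.

List the following pairs $(u_i,\nu_i)$ of a vector and a coefficient:
$$(\pm f_a,\ me^{\pm s_a(t)})\quad(1\le a\le2N),\qquad(mf_0,\ 20N).$$
For a constant $K_0\ge0$ chosen below, let $v^*(t,x)$ solve
$$M(x+v)+K_0f_0f_0^\top v+\sum_i\nu_iu_i(u_i^\top v-1)=0 .$$
The affine equation $\dot x=v^*(t,x)$ splits into $N$ copies of (5) and a scalar equation that drives coordinate $0$ to $m$. It therefore has an exponentially stable periodic solution $x^\circ$, which does not depend on $K_0$.

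Append one more pair, with $u_*=0$ and $\nu_*(t,x)=\sum_{i\ne*}\nu_i(u_i^\top v^*-1)$. Let $S=\sum_i\nu_i$ over the enlarged list. Along $x^\circ$, the quantity $\nu_*/N+20$ is a Riemann sum for $\bar F$. Its derivative is a Riemann sum for the average of $\dot F$, which is zero. So for large $N$, along $x^\circ$,
$$N/2\le\nu_*\le\bar FN,\qquad|\dot\nu_i|\le\nu_i/3\ \text{ for all }i,\qquad S\ge Nm^2 .$$
The last bound holds because $|s_a|=\log m$ for at least half of the coordinates.

Set $\alpha_{ij}=\nu_i\nu_j/S$ and $u_{ij}=u_i-u_j$. Since $\sum_i\nu_iu_i^\top v^*=S$, we have $\sum_{i<j}\alpha_{ij}u_{ij}u_{ij}^\top v^*=\sum_i\nu_iu_i(u_i^\top v^*-1)$. Hence, near $x^\circ$,
$$v^*=-B^{-1}Mx,\qquad B:=M+K_0f_0f_0^\top+\sum_{i<j}\alpha_{ij}u_{ij}u_{ij}^\top .\tag{6}$$
Let $\hat\nu_i\in\{m^2,20N,\bar FN\}$ be the upper bound on $\nu_i$, and put $\hat\alpha_{ij}=\hat\nu_i\hat\nu_j/(Nm^2)$. Along $x^\circ$,
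$$|\dot\alpha_{ij}|\le\alpha_{ij}\le\hat\alpha_{ij}.\tag{7}$$
We take $K_0=18\sum_{i<j}\hat\alpha_{ij}|u_{ij}|_1^2=O(Nm^2)$.

**Step 2: the chain.** All costs are zero. Let the provisional loss $\ell_0$ have slope $2$ on $(-\infty,0)$ and slope $\kappa/2$ on $(0,\infty)$. The open cone $\mathcal C=\{|\theta|_\infty<2f_0^\top\theta\}$ contains $x^\circ$ and $x^\circ+\dot x^\circ$.

A *twin* with vector $\varphi$ and mass $w$ consists of two one-state paths of mass $w/2$, with features $\pm\varphi+3|\varphi|_1f_0$. Its TD errors are negative on $\mathcal C$. With a common weight $\xi$, it contributes $w\xi(\varphi\varphi^\top+9|\varphi|_1^2f_0f_0^\top)$ to $A$. We use the following paths.

(a) For each $i<j$, take a twin with vector $u_{ij}$ and mass $8\hat\alpha_{ij}/\kappa$.

(b) Take a one-state path with feature $f_0$ and mass $4K_0/\kappa$.

(c) For each nonzero off-diagonal entry $M_{ab}$, put $\varsigma=-\mathrm{sgn}\,M_{ab}$. Take two paths of mass $\omega/(m\gamma\sqrt\kappa)$, with first feature $(\pm f_a-3f_0)/\sqrt\kappa$ and second feature $\pm\varsigma f_b+3f_0$. On $\mathcal C$, the first TD error is positive and the second is negative. The only off-diagonal contribution of this pair to the Jacobian of $g$ is $M_{ab}f_af_b^\top$.

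The Jacobian contribution of (a) is diagonal, because $\sum_i\hat\nu_iu_i$ is a multiple of $f_0$. Thus (a)–(c) produce the off-diagonal part of $M$, plus a diagonal matrix. With
$$\zeta'=\frac{m^2}\kappa+\frac1{m\gamma\sqrt\kappa},$$
the entry of this matrix in coordinate $0$ is $O(N\zeta')$, and the other entries are $O(\zeta')$.

Take $m=c\sqrt\kappa$ with a small absolute $c$, and then take $C$ large. Since $\gamma\kappa\ge C$, these entries are less than $N$ and $1$, respectively. Twins with vectors $f_a$ raise the entries $a\ge1$ to $1$, adding at most $18N$ to entry $0$. A further path with feature $f_0$ raises that entry to $20N$. The features have full rank, and now $g(\theta)=M\theta$ on $\mathcal C$.

Define target weights $a^*(t,x)$ on (a) and (b), respectively, by
$$2+\frac{\kappa\alpha_{ij}}{8\hat\alpha_{ij}}\qquad\text{and}\qquad2+\frac\kappa{4K_0}\Big(K_0-9\sum_{i<j}\alpha_{ij}|u_{ij}|_1^2\Big).$$
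On the other non-null transitions use the slope of $\ell_0$, and on null transitions use $2$. Then $A(a^*)=B$. By (7), both $a^*$ and $a^*+\frac d{dt}a^*$ lie in $[2,\kappa/2]^{\mathcal E}$ along $x^\circ$.

Multiplying the features of a path by $r>0$ and its mass by $r^{-2}$ changes neither $g$ nor $A$. We use this to make the vectors $\psi_e$ of the non-null transitions pairwise distinct.

**Step 3: tracking with slow growth.** Constants may now depend on the instance. Near the periodic orbit define
$$\Xi(t,x,\theta)=a^*+\partial_ta^*+\partial_xa^*\,(\theta-x),$$
and extend $\Xi$ to a Lipschitz map with values in a compact subset of $(1,\kappa)^{\mathcal E}$.

Fix small $\varepsilon,\lambda>0$, and take $\eta$ from Lemma 2 and $n_1=n_0+1$ large. Run (1) with loss $\ell_0$ on regular data, with any choices satisfying the following conditions:

- The point $\theta_0$ is within $\varepsilon$ of $x^\circ(0)$.
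- For $i\le n_1$, the weight $\xi_i$ depends only on $e_i$ and is within $\varepsilon$ of $a^*_{e_i}(0,x^\circ(0))$.
- For $i>n_1$, the weight $\xi_i$ is within $\varepsilon$ of $\Xi_{e_i}(t_i,e^{-\lambda t_i}\bar\theta_{i-1},e^{-\lambda t_i}\theta_{i-1})$.

Put $\tilde x=e^{-\lambda t}x$ and $\tilde\theta=e^{-\lambda t}\theta$. As long as $(\tilde x,\tilde\theta)$ stays in a fixed small neighborhood of $(x^\circ,x^\circ+\dot x^\circ)$, we have $G=Mx$ and $\rho=O(e^{\lambda t})$. By Lemma 2(2), $\xi=\Xi(t,\tilde x,\tilde\theta)+O(\varepsilon)$. So $\Delta=a-a^*(t,\tilde x)$ satisfies
$$\dot\Delta=-\Delta+O(\varepsilon+\lambda),\qquad\Delta(0)=O(\varepsilon).$$
Lemma 2(1) and (6) then show that both $\tilde\theta-\tilde x$ and $\dot{\tilde x}$ equal $v^*(t,\tilde x)+O(\varepsilon+\lambda)$. Exponential stability gives $\tilde x-x^\circ=O(\varepsilon+\lambda)$.

For small $\varepsilon$ and $\lambda$, the neighborhood is therefore never left. All iterates lie in $\mathcal C$, and for every non-null $e$,
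$$|\theta_n|\ge cn^\lambda,\qquad|\delta_e(\theta_n)|\ge cn^\lambda.\tag{8}$$

**Step 4: a loss that produces the weights.** Fix a history of length $n_1$, called the *root*, whose regular infinite extensions have positive probability. A *node* is a prefix of such an extension that is longer than the root and ends in a non-null transition. Its *parent* is its longest proper prefix that is a node or the root.

Choose the coordinates of $\theta_0$, the warm-up weights and one weight per node, in order of length, subject to Step 3. Each choice ranges over an interval. We can therefore make all of them algebraically independent over the countable field generated by $\gamma$, $\kappa$ and the features. On $\mathcal C$ the loss acts linearly on each non-null transition, so the TD errors are rational functions of these variables. Two of them are equal only if they are identical as functions.

We claim that the TD errors at the nodes, together with the warm-up errors $\delta_e(\theta_0)$ for non-null $e$, are pairwise distinct. Write $v_i=-A_i^{-1}G_i$. Null steps leave this vector unchanged. So a node of length $n$, with last transition $e$ and a parent of length $i$, has TD error
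$$-\psi_e^\top(\bar\theta_i+Hv_i),\qquad H=1+\sum_{i<j<n}\frac1j .\tag{9}$$
Warm-up errors have the same form, with the root as parent and $H=0$. We need two observations.

First, multiply all weights by $T\to\infty$. Then (9) tends to $-\psi_e^\top\theta_0$, and $Tv_i\to-A_i^{-1}M_i\theta_0$. Here $M_i$ is $A_i$ computed with the slopes of $\ell_0$ as weights, which is invertible by Lemma 2. Thus different transitions $e$ give different functions, and $\psi^\top v_i\not\equiv0$ for every $\psi\ne0$.

Second, the matrices $\phi_e\phi_e^\top$ of the one-state paths span all symmetric matrices, and every transition occurs in the root. By specializing the variables, $A_i$ can be made any symmetric matrix. Thus $\psi^\top A_i^{-1}\phi\not\equiv0$ for all nonzero $\psi$ and $\phi$.

Now compare two errors with the same $e$. If the parents agree, the values of $H$ differ, and so do the functions. Otherwise one parent, of length $i$ say, is a node that is not a prefix of the other parent. Its weight $\xi_i$ enters only one of the two errors. The derivative of that error with respect to $\xi_i$ is
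$$\frac Hi\,(\psi_e^\top A_i^{-1}\phi_{e_i})(\psi_{e_i}^\top v_i)\not\equiv0 .$$
This proves the claim.

There are finitely many nodes of each length. By (8), the errors form a locally finite set that avoids zero. Surround these points and zero by short disjoint intervals. Modify $\ell_0$ inside them so that it becomes $C^\infty$, keeps its value at each center, and has the chosen weight as its derivative at each error. The derivative can be kept in $[1,\kappa]$, because its required mean on each half-interval lies in $(1,\kappa)$. Call the result $\ell$. For short enough intervals, $|\ell-\ell_0|\le1$.

By induction, UBSR-Newton with loss $\ell$ reproduces the run of Step 3 on every regular extension of the root. So (8) holds with positive probability. Zero costs give $V=0$ and $\theta^*=0$, and Lemma 1 gives the convergence of UBSR-TD. ∎

### B.2 Proof of Theorem 3

We fix a large absolute constant $L$, and then a large absolute constant $K$. The even integer $m$ is large depending on $K$, and $\varepsilon$ is chosen last. Constants in $O(\cdot)$ are independent of all four. We write $o(1)$ for quantities that these choices make arbitrarily small once $L$ is fixed.

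**The instance.** Put $h=2\pi/m$. For $j\in\mathbb Z/m\mathbb Z$, define *wall* $j$ by
$$\varphi_j=\big(\cos jh,\ \sin jh,\ (-1)^jh/\sqrt{12}\big),\qquad y_j(\theta)=(\varphi_j^\top\theta-1)/h^2 .$$
Let $M=I+4h(f_1f_2^\top-f_2f_1^\top)$. We arrange that
$$g(\theta)=M\theta+K\sum_j\varphi_j\,y_j(\theta)^+\qquad\text{for }|\theta|\le2.\tag{10}$$

Wall $j$ is a one-state path with feature $-\varphi_j$, cost $-1$ and mass $K/((\kappa-1)h^2)$. Since $\sum_j\varphi_j=0$, these paths produce the sum in (10), plus a diagonal linear term with entries $O(Km^3/\kappa)$.

For each nonzero off-diagonal entry $M_{ab}$, put $\varsigma=-\mathrm{sgn}\,M_{ab}$. Take two paths of mass $2h/(\gamma\sqrt\kappa)$, with successive features $\pm f_a/\sqrt\kappa$ and $\pm\varsigma f_b$, and successive costs $5/\sqrt\kappa$ and $-3$. For $|\theta|\le2$, their first TD errors are positive and their second TD errors are negative. The constant terms cancel, leaving the matrix $M_{ab}f_af_b^\top$ and diagonal entries $O(h/(\gamma\sqrt\kappa))$.

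Take $m=2\lfloor c\kappa^{1/3}\rfloor$ with $c$ small depending on $K$, and then take $C$ large. The hypothesis forces $\kappa>C^3$, so $m$ is large. Since $\gamma\ge C\kappa^{-5/6}$, all diagonal entries so far are less than $1$. One-state paths with features $\pm f_a$ and cost $-3$ raise them to $1$. This proves (10). In particular $\theta^*=0$, and UBSR-TD converges by Lemma 1.

The open set of initial points is given by $0<y_j(\theta_0)<1/K$ for $j=-1,0,1$.

**Wall variables.** Apply Lemma 2 with $n_1=n_0+1$. The data are regular with probability tending to one, and from now on we assume that they are. Write $y_j=y_j(\theta(t))$, $x_j=y_j(x(t))$ and $v_j=y_j-x_j$. If $e$ is the non-null transition of wall $j$, put
$$\alpha_j=K\,\frac{a_e-1}{\kappa-1}\in[0,K],\qquad\chi_j=\frac{\xi_e-1}{\kappa-1}\in[0,1].$$
Taking the tolerance in Lemma 2 small enough, we obtain, as long as $|\theta|\le3/2$,
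$$\dot x_j=v_j,\qquad\dot\alpha_j=K\chi_j-\alpha_j,\qquad\dot\Lambda_j=Ky_j^+-\Lambda_j,$$
$$\Big|M\theta+\sum_j\mu_j\varphi_j\Big|\le\varepsilon,\qquad\mu_j:=\Lambda_j+\alpha_jv_j.\tag{11}$$
Here $\Lambda_j(0)=Kx_j(0)^+$ and $\alpha_j(0)=K\mathbf 1\{x_j(0)>0\}$. We have $\chi_j=1$ when $y_j>\varepsilon$. When $y_j<-\varepsilon$, we have $\chi_j=0$ and call the wall *idle*. For an idle wall, $\alpha_j$ and $\Lambda_j$ decay like $e^{-t}$.

One can view $\alpha_j$ as the recorded stiffness of the wall and $\mu_j$ as the force on it. The next lemma says that a stiff wall holds the iterate, and that a pressed wall stiffens.

**Lemma 5.** Fix a wall, drop its index, and suppose that $|\mu|\le4$ on $[0,T]$.

1. On $[0,T]$, we have $Kx\le\Lambda\le4$ and $\alpha(|x|+|y|)=O(1)$.
2. If $|\mu-1|\le0.01$ on $[t',t'']\subset[0,T]$, then $\alpha(t'')\ge c\min\{\sqrt K,\ \alpha(t')e^{3(t''-t')/4}\}$ for an absolute $c>0$.

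*Proof.* The bound $Kx\le\Lambda$ follows from $y\le y^+$. If $\Lambda>4$, then $v<0$, so $Ky^+\le Kx^+\le\Lambda$ and $\dot\Lambda\le0$. Hence $\Lambda\le4$, $|\alpha v|\le8$ and $\alpha x\le4$. When $y\ge-\varepsilon$, we have $-\alpha x\le\alpha v+K\varepsilon\le9$. Otherwise $\frac d{dt}(-\alpha x)\le\alpha x+8$. So $-\alpha x\le9$ throughout, which proves part 1.

For part 2, we may assume that $0<\alpha\le\sqrt K$ on $[t',t'']$, by moving $t'$ to the last time at which $\alpha=\sqrt K$ if necessary. Put $b=K\chi/\alpha$ and $Z=\Lambda-\alpha x=\mu-\alpha y$. Then $Z=O(1)$, $\frac d{dt}\log\alpha=b-1$, and
$$\dot\Lambda=b(\mu-Z)-\Lambda+O(K\varepsilon),\qquad\dot Z=(b-1)(\mu-\Lambda)-Z+O(K\varepsilon).$$
If $Z<0.98$, then $\alpha y>0.01$. In that case $\chi=1$, $b\ge\sqrt K$ and $\mu-\Lambda\ge0.01-4/\sqrt K$, so $\dot Z\ge c\sqrt K$. Thus $Z\ge0.98$ after at most one unit of time, during which $\log\alpha$ loses at most one. From then on,
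$$\dot Z+\dot\Lambda=b(2\mu-Z-\Lambda)-\mu-Z+O(K\varepsilon)\le1.04\,b-1.96 .$$
Since $Z+\Lambda$ is bounded, $\int_{t'}^{t''}b\ge\frac74(t''-t')-O(1)$. This proves part 2. ∎

**Local geometry.** Write $\theta=(1+h^2z_1,\ hz_2,\ \sqrt{12}\,hz_3)$, and take $|j|\le m/2$. Then
$$y_j=\frac{\cos jh-1}{h^2}+z_1\cos jh+z_2\frac{\sin jh}h+(-1)^jz_3 .$$
For bounded $z$ we have $y_j\le-2j^2/\pi^2+O(1+|j|)$. For bounded $j$ we also have $y_j=-j^2/2+z_1+jz_2+(-1)^jz_3+o(1)$. In particular, the affine map $z\mapsto(y_{-1},y_0,y_1)$ is uniformly invertible.

Consider the segment $z(s)=\big(\frac{1-s}4,\frac s2,\frac{s-1}4\big)$, $0\le s\le3$. On it, the limiting value of $y_j$ is $-j(j-s)/2$ for even $j$ and $-(j-1)(j+1-s)/2$ for odd $j$. Up to $o(1)$, therefore,
$$(y_{-1},y_0,y_1,y_2)=(-s,0,0,s-2),\qquad y_j\le-1\ \text{ for all other }j.\tag{12}$$

Define $R_i=\sum_{2\le|j|\le m/2}j^2(\alpha_{i+j}+\Lambda_{i+j})$. If $\theta$ and $x$ have bounded local coordinates, then $|\mu_j|\le\Lambda_j+O(1+|j|)\alpha_j$. The three coordinates of (11) then give
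$$\sum_{j=-1}^2\mu_j=-1,\qquad\sum_{j=-1}^2j\mu_j=4-z_2,\qquad\sum_{j=-1}^2(-1)^j\mu_j=-12z_3 .$$
The errors are $o(1)$ plus a constant times the contribution of the omitted walls to $R_0$. At $z(s)$, the solution is
$$\mu_{-1}=\mu_2-3+s,\qquad\mu_0=1-\tfrac32s-\mu_2,\qquad\mu_1=1+\tfrac12s-\mu_2.\tag{13}$$

Say that the run is *anchored at $i$* at time $t$ if all $|\mu_j|\le4$ and $1/2\le|\theta|\le3/2$ on $[0,t]$, and at time $t$
$$\alpha_{i-1}\ge K^{0.45},\qquad\alpha_i\ge K^{0.3},\qquad\alpha_{i+1}\ge L^3,\qquad R_i\le\frac1{2L}.$$

**Lemma 6.** A run anchored at $i$ becomes anchored at $i+1$ after a finite time, which is at least one. In between, $\theta=\varphi_i+O(h)$.

*Proof.* Rotating by $h$ and reflecting the third coordinate commutes with $M$ and shifts the walls by one. So we may take $i=0$. In both phases below the local coordinates stay bounded, which gives the claims about $\theta$.

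*Waiting phase.* This phase lasts until $\alpha_{-1}$ first equals $L$. Suppose that so far all $|\mu_j|\le4$, that $\alpha_0,\alpha_1\ge L$, and that $R_0\le1/L$. By Lemma 5(1), the local coordinates of $\theta$ and $x$ are $z(0)+O(1/L)$. By (12), all walls with $|j|\ge2$ are idle, so $R_0$ decays like $e^{-t}$. By (13),
$$(\mu_{-1},\mu_0,\mu_1)=(-3,1,1)+O(1/L).$$
Lemma 5(2) gives $\alpha_0,\alpha_1\ge cL^3>L$. The supposed bounds thus hold strictly, and by continuity they hold throughout the phase.

We have $\alpha_{-1}v_{-1}\le\mu_{-1}\le-2$. So $\dot x_{-1}\le-2/K$, and the phase ends. Its length is at least $0.45\log K-\log L$. At its end, Lemma 5(2) gives
$$\alpha_0\ge c\sqrt K,\qquad\alpha_1\ge K^{1/3},\qquad R_0=o(1).\tag{14}$$
Whenever $\alpha_{-1}\le K^{0.45}$ in this phase, $y_{-1}\le4/K-2/\alpha_{-1}<-2\varepsilon$. So wall $-1$ has been idle since its stiffness last equaled $K^{0.45}$. At the end of the phase, $\Lambda_{-1}\le4LK^{-0.45}=o(1)$.

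*Moving phase.* Restart the clock and put $s=-y_{-1}$. Follow the run until $\alpha_2$ first equals $L^3$, but only as long as
$$t\le5L^3,\qquad2\varepsilon\le s\le3,\qquad|\mu_j|\le4\ \text{ for all }j.\tag{15}$$
We show that none of these inequalities becomes an equality.

By (14) and Lemma 5(1), $x_j,y_j=o(1)$ for $j=0,1$. So $\theta$ and $x$ are within $o(1)$ of the segment in local coordinates. All walls except $0,1,2$ are idle, and
$$y_2=s-2+o(1),\qquad v_2=-v_{-1}+o(1),\qquad\alpha_{-1}=Le^{-t}.$$
With $\beta=\alpha_2+Le^{-t}\le L^3+L$, the first relation in (13) becomes
$$\Lambda_2+\beta v_2=1-y_2+o(1),\tag{16}$$
or equivalently $(1+\beta)y_2=1-\Lambda_2+\beta x_2+o(1)$.

Initially $y_2=-2+O(1/L)$. Any interval on which $y_2>\varepsilon$ has length $o(1)$, because there $\dot\alpha_2\ge K-L^3$. On such an interval, $x_2\le4/K$ changes by $o(1)$, while $\beta$ and $\Lambda_2$ decrease by at most $o(1)$. So $1-\Lambda_2+\beta x_2$, which is $o(1)$ at the start of the interval, stays at most $o(1)$. Hence $y_2\le o(1)$ throughout the phase. Comparing the equations for $\Lambda_2$ and $\alpha_2$ now gives $\Lambda_2\le o(1)(1+\alpha_2)=o(1)$.

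Thus $s\le2+o(1)$, and (16) reads $\beta v_2=3-s+o(1)$. In particular $v_2\ge1/(2L^3)$, which has three consequences:

- We have $s=-x_{-1}-v_{-1}\ge1/(3L^3)>2\varepsilon$.
- We have $0\le\mu_2\le3-s+o(1)$, so (13) gives $|\mu_j|\le3+o(1)$ for all $j$.
- Since $x_2(0)\ge-2-o(1)$ and $x_2\le4/K$, the elapsed time is at most $4L^3+o(1)$.

So (15) holds strictly, and the phase ends with $\alpha_2=L^3$.

At that time $y_2\ge-\varepsilon$, since otherwise $\alpha_2$ would have been decreasing. Also $x_2\le x_2(0)e^{-t}+o(1)\le-e^{-t}$, because $x_2(0)=-2+O(1/L)$. By (16), $L^3(e^{-t}-\varepsilon)\le1+o(1)$, so $\alpha_{-1}\le2/L^2$. Hence $R_1\le8/L^2+o(1)\le1/(2L)$. Finally, (14) and $t\le5L^3$ give $\alpha_0\ge K^{0.45}$ and $\alpha_1\ge K^{0.3}$. The run is anchored at $1$. ∎

**Conclusion of the proof.** At time zero, $\alpha_j=K$ and $\mu_j=Ky_j$ for $|j|\le1$. By (12), the other walls have $x_j(0)<0$, so $R_0=0$. Then (11) is a linear system for $\theta(0)$, and it gives
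$$K(y_{-1},y_0,y_1)=(-3,1,1)+O\Big(\max_{|j|\le1}|y_j|\Big)+o(1).$$
Thus $|\mu_j|\le3+o(1)$, and the run is anchored at $0$. By Lemma 6, it is anchored successively at $1,2,3,\dots$, at times tending to infinity. The iterates therefore satisfy $1/2\le|\theta_n|\le3/2$ for all $n$, and they complete one turn around the third axis every $m$ stages. ∎
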